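\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\ba}{\mathbf{a}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\bq}{\mathbf{q}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\cS}{\mathcal{S}}
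\newcommand{\hg}{\hat{g}}
\newcommand{\xzu}{$\bx$-$\bz$-$\bu$}
\newcommand{\zxu}{$\bz$-$\bx$-$\bu$}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}

\title{A Short Convergence Proof for Non-Convex ADMM\\ with a Quadratic Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The alternating direction method of multipliers (ADMM) is often used to minimize a strongly convex quadratic function plus a non-convex energy under a linear constraint. Zhang, Peng, Ouyang and Deng proved that it converges on such problems, for both orders of the primal updates, even if the gradient of the energy is only locally Lipschitz. However, their proof treats the two orders separately and relies on earlier convergence theorems for ADMM. In this paper, we give one short proof of all six of their convergence theorems, with the same contraction factors. After the quadratic block is eliminated, both orders obey the same recursion, and the step of this recursion can be read off from the gradient of an explicit function. A single Taylor estimate then yields convergence for semi-algebraic energies, and subtracting two consecutive steps yields the linear rates. Moreover, the proof removes a convex hull assumption that excludes rotation-invariant barrier energies.
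\end{abstract}

\section{Introduction}

An implicit time step for an elastic body minimizes the sum of two terms: a quadratic function of the node positions, and a potential energy of the deformation gradients. ADMM~\citep{Boyd2011} suits this structure, because it alternates between a linear solve and small independent problems on the elements~\citep{Overby2017}. Its standard convergence theory does not apply, however. The potential is non-convex, its gradient is usually not globally Lipschitz, and the map from positions to deformation gradients is usually not surjective.

\citet{Zhang2019} established convergence in this setting. Their main theoretical result says that for a level-bounded semi-algebraic energy with a locally Lipschitz gradient, a suitable initial value and a large penalty parameter, ADMM converges to a stationary point, whichever primal variable is updated first (their Theorems 3.5 and 3.6). They also obtained explicit linear rates when the quadratic term is strong enough (their Theorems 3.1--3.4). Two things make the proof long. First, each update order has its own argument, and one of them requires delicate bounds on the dual variable. Second, convergence of the whole sequence is imported from \citet{LiPong2015} and \citet{Wang2019}, after four properties of the augmented Lagrangian have been checked.

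This paper avoids both. In suitable variables, either order of ADMM satisfies
\[
\by^{k+1}+\bw^{k+1}=\by^k-\bQ(\by^k-\bw^k),\qquad \bw^k=\nabla h(\by^k),
\]
where $h$ is the rescaled energy and $\bQ$ is a fixed symmetric matrix with eigenvalues in $(0,1]$. The function
\[
E(\by,\bw)=h(\by)+\tfrac12\langle \by-\bw,\bQ(\by-\bw)\rangle-\tfrac12\|\bw\|^2
\]
has two partial gradients, and at $(\by^k,\bw^k)$ each equals the next increment of $\by+\bw$ up to sign. This one identity supplies both the decrease of $E$ and the bound on its gradient, so ADMM can be analyzed like gradient descent on a smooth function. No convergence theorem is quoted. Beyond calculus and linear algebra we use only the \L{}ojasiewicz inequality for $C^1$ functions, which we also derive from textbook facts on semi-algebraic sets.

\section{Related Work}

\paragraph{Non-convex ADMM}
\citet{LiPong2015}, \citet{Hong2016} and \citet{Wang2019} proved convergence by showing that the augmented Lagrangian decreases, using a globally Lipschitz gradient to control the dual step. \citet{Zhang2019} localized this argument to a level set. We keep two of their ideas: the energy of a new iterate is bounded by testing its subproblem at the previous iterate, and linear rates come from subtracting consecutive steps. We know of no other published proof of their theorems. Recently, \citet{Lin2026} treated non-smooth terms under global Lipschitz assumptions and a subtransversality condition, and \citet{Stein2022} analyzed a different, three-block splitting for barrier energies.

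\paragraph{Douglas--Rachford splitting}
\citet{YanYin2016} showed for convex problems that the two update orders of ADMM are equivalent when one term is quadratic. Our common recursion is an explicit form of this equivalence, and is a Douglas--Rachford iteration. The Douglas--Rachford envelope was introduced by \citet{Patrinos2014}, who viewed the convex iteration with a quadratic term as a scaled gradient method; see also \citet{Giselsson2018}. For non-convex problems, \citet{LiPong2016} used a related merit function, and \citet{Themelis2020} used the envelope to give the simplest general analysis that we know. \citet{Ouyang2020} applied it to accelerated ADMM. These non-convex analyses require a term that is finite everywhere with a globally Lipschitz gradient. \citet{Caffier2026} allow a locally Lipschitz gradient, but use adaptive step sizes and require the other term to have a bounded domain.

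Along the iterates our function $E$ agrees with the envelope up to scaling, and its decrease is essentially the inequality of \citet[Theorem 4.1]{Themelis2020}. We claim neither as new. Our contribution is the short route from this function to the local theorems. By leaving $\by$ and $\bw$ as independent arguments, we get a $C^1$ function in closed form, which needs no regularity of the proximal map and no globally smooth extension of the energy.

\paragraph{The \L{}ojasiewicz inequality}
\citet{Absil2005} used \L{}ojasiewicz's gradient inequality to prove that descent methods for analytic functions converge. Our last step is their telescoping argument. The version of the inequality for $C^1$ semi-algebraic functions, and the idea of proving it along a curve of smallest gradients, are found in \citet{Kurdyka1998}.

\section{Our Method}

\subsection{Preliminary}

\paragraph{ADMM}
We study the problem
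\begin{equation}\label{eq:problem}
\min_{\bx,\bz}~f(\bx)+g(\bz)\quad\textrm{s.t.}\quad \bA\bx-\bB\bz=\bc,
\qquad f(\bx)=\tfrac12(\bx-\tilde{\bx})^T\bG(\bx-\tilde{\bx}).
\end{equation}
Throughout the paper, $\bG$ is symmetric positive definite, $\bB$ is invertible, $\bA$ is arbitrary, and $g:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$. For a penalty parameter $\mu>0$, the augmented Lagrangian is
\[
\mathcal{L}(\bx,\bz,\bu)=f(\bx)+g(\bz)+\tfrac{\mu}{2}\|\bA\bx-\bB\bz-\bc+\bu\|^2-\tfrac{\mu}{2}\|\bu\|^2 .
\]
The \xzu{} iteration minimizes $\mathcal{L}$ over $\bx$ and then over $\bz$, using the latest values of the other variables. The \zxu{} iteration does so in the opposite order. Both then set
\[
\bu^{k+1}=\bu^k+\bA\bx^{k+1}-\bB\bz^{k+1}-\bc .
\]
If a subproblem has several minimizers, any of them may be taken. A \emph{stationary point} is a triple with
\begin{equation}\label{eq:stationary}
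\bA\bx-\bB\bz=\bc,\qquad \nabla f(\bx)=-\mu\bA^T\bu,\qquad \nabla g(\bz)=\mu\bB^T\bu .
\end{equation}
(The Lagrange multiplier is $\mu\bu$; \citet{Zhang2019} denote it by $\bu^*$ in these conditions.) We call a triple \emph{compatible} if it satisfies the condition in~\eqref{eq:stationary} for the variable updated second. This is the third condition for the \xzu{} iteration, and the second condition for the \zxu{} iteration.

\paragraph{Notation}
Let $\hg(\by)=g(\bB^{-1}\by)$ and $\bK=\bA\bG^{-1}\bA^T$, and let $\rho$ be the largest eigenvalue of $\bK$. For any sequence we write $\Delta\ba^k=\ba^{k+1}-\ba^k$, and say that it has \emph{finite length} if $\sum_k\|\Delta\ba^k\|<\infty$. A set is \emph{semi-algebraic} if it is described by a finite Boolean combination of polynomial inequalities, and a function is semi-algebraic if its graph is. We call $L\ge0$ a \emph{smoothness constant} of $\hg$ on a set if, for all $\by,\by'$ in that set,
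\begin{equation}\label{eq:smooth}
\begin{aligned}
\|\nabla\hg(\by')-\nabla\hg(\by)\|&\le L\|\by'-\by\|,\\
\hg(\by')-\hg(\by)-\langle\nabla\hg(\by'),\by'-\by\rangle&\le\tfrac{L}{2}\|\by'-\by\|^2 .
\end{aligned}
\end{equation}
By integration along segments, a Lipschitz constant of $\nabla\hg$ on a convex set is a smoothness constant on every subset of it.

\paragraph{Assumptions}
We work under one of two assumptions, a global one and a local one.

\begin{assumption}\label{as:global}
The function $\hg$ has an $L$-Lipschitz gradient on $\mathbb{R}^n$, and $\mu>2L$.
\end{assumption}

\begin{assumption}\label{as:local}
\leavevmode
\begin{itemize}
\item[(1)] The map $\hg:\mathbb{R}^n\to[0,+\infty]$ is continuous and has bounded level sets $\{\hg\le\alpha\}$, $\alpha\in\mathbb{R}$. It is differentiable on the open set $\dom\hg=\{\hg<+\infty\}$, and $\nabla\hg$ is Lipschitz on each compact convex subset of $\dom\hg$.
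\item[(2)] We have $\bA\bx^0-\bB\bz^0=\bc$ and $T^0:=f(\bx^0)+g(\bz^0)<+\infty$. For the \xzu{} iteration, $\mu\bB^T\bu^0=\nabla g(\bz^0)$. For the \zxu{} iteration, $\bx^0=\tilde{\bx}$ and $\bu^0=\mathbf{0}$.
\item[(3)] The numbers
\[
c_1=\frac{1}{2\mu}\max_{\hg(\by)\le T^0+1}\|\nabla\hg(\by)\|^2,\qquad
b=\begin{cases}
0&\textrm{for the \xzu{} iteration},\\
\frac{4}{\mu}\|\nabla\hg(\bB\bz^0)\|^2&\textrm{for the \zxu{} iteration}
\end{cases}
\]
satisfy $b+c_1\le1$. Moreover $\mu>2L$, where $L$ is a smoothness constant of $\hg$ on the compact set $\cS=\{\hg\le T^0+b+c_1\}$.
\end{itemize}
\end{assumption}

Under either assumption the $\bz$-subproblem is coercive and lower semicontinuous. Hence it has a minimizer, and $g$ is differentiable there. The initial values in (2) are compatible.

\begin{remark}\label{rem:large}
Given (1) and (2), part (3) holds for all sufficiently large $\mu$. Indeed $b+c_1=O(1/\mu)$, so it suffices to find a smoothness constant on the compact set $\{\hg\le T^0+1\}$. Cover this set by finitely many open balls whose closures lie in $\dom\hg$. For some $\delta>0$, any two of its points at distance less than $\delta$ lie in a common ball, where~\eqref{eq:smooth} holds with the Lipschitz constant of that ball. For the other pairs, \eqref{eq:smooth} holds with a large $L$ because its left-hand sides are bounded.
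\end{remark}

\subsection{One recursion for both iterations}

Translating $\bx$ by $\tilde{\bx}$ and $\bz$ by $\bB^{-1}(\bA\tilde{\bx}-\bc)$ changes neither the dual iterates, nor the increments, nor the constants above. In the propositions and proofs we therefore take $\tilde{\bx}=\mathbf{0}$ and $\bc=\mathbf{0}$. Define
\[
h=\hg/\mu,\qquad \varepsilon=L/\mu<\tfrac12,\qquad \bQ=(\bI+\mu\bK)^{-1},\qquad \bP=\bI-\bQ .
\]
The matrices $\bP$ and $\bQ$ are symmetric with eigenvalues in $[0,1]$, and $\|\bP\|=\mu\rho/(1+\mu\rho)$. Let $k_0=0$ for the \xzu{} iteration and $k_0=1$ for the \zxu{} iteration. We write $\by^k=\bB\bz^k$ and, for $k\ge k_0$,
\[
\bw^k=\nabla h(\by^k),\qquad \bs^k=\by^k+\bw^k .
\]

\begin{prop}\label{prop:recursion}
Under either assumption, every iterate with $k\ge1$ is compatible. If the initial value is compatible as well, then the following hold for both iterations.
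\begin{itemize}
\item[(a)] For $k\ge0$, the point $\by^{k+1}$ minimizes $h+\frac12\|\cdot-\,\bs^{k+1}\|^2$. For $k\ge k_0$,
\begin{equation}\label{eq:recursion}
\bs^{k+1}=\by^k-\bQ(\by^k-\bw^k)=\bP\by^k+\bQ\bw^k .
\end{equation}
For the \zxu{} iteration, $\bs^{k+1}=(\bI-\mu\bK)\bu^k$ for all $k\ge0$.
\item[(b)] If $\{\by^k\}_{k\ge k_0}$ has finite length and lies in a closed subset of $\dom\hg$ on which $\nabla\hg$ is Lipschitz, then $\{(\bx^k,\bz^k,\bu^k)\}$ has finite length and converges to a stationary point.
\end{itemize}
\end{prop}

The proof, in Appendix~\ref{app:recursion}, only rearranges the optimality conditions of the subproblems.

\subsection{Convergence analysis}

On $\dom\hg\times\mathbb{R}^n$ we consider the $C^1$ function
\begin{equation}\label{eq:E}
E(\by,\bw)=h(\by)+\tfrac12\langle\by-\bw,\bQ(\by-\bw)\rangle-\tfrac12\|\bw\|^2,
\end{equation}
and write $E_k=E(\by^k,\bw^k)$. Its partial gradients at $(\by^k,\bw^k)$ are $\pm\bigl(\bw^k+\bQ(\by^k-\bw^k)\bigr)$. By~\eqref{eq:recursion}, this means that
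\begin{equation}\label{eq:gradient}
\nabla E(\by^k,\bw^k)=(-\Delta\bs^k,\ \Delta\bs^k).
\end{equation}
The derivative of $E$ along the step $(\Delta\by^k,\Delta\bw^k)$ is thus $\|\Delta\bw^k\|^2-\|\Delta\by^k\|^2$. The second term dominates when $\mu$ is large, which leads to the following result.

\begin{prop}\label{prop:descent}
Under Assumption~\ref{as:local}, both iterations satisfy, for all $k\ge k_0$,
\[
\by^k\in\cS,\qquad E_k-E_{k+1}\ge\sigma\|\Delta\by^k\|^2,\qquad\textrm{where }\sigma=\tfrac12(1-2\varepsilon)(1+\varepsilon)>0 .
\]
\end{prop}

We prove it in Appendix~\ref{app:descent}.

\paragraph{Linear convergence}
Taking differences in~\eqref{eq:recursion} gives contraction estimates with the factors
\[
\gamma_1=\frac{\frac{\mu\rho}{1+\mu\rho}+\frac{L}{\mu}}{1-\frac{L}{\mu}},\qquad
\gamma_2=\frac{\mu\rho}{1+\mu\rho}+\frac{L}{\mu-L}.
\]
Clearing denominators shows that $\gamma_1<1$ if and only if $\mu(1-2L\rho)>2L$, and that $\gamma_2<1$ if and only if $\mu(1-L\rho)>2L$.

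\begin{theorem}\label{thm:linear}
Let Assumption~\ref{as:global} or Assumption~\ref{as:local} hold, and put $\bv^k=(\bI-\mu\bK)\bu^k$. Then
\begin{align}
\|\bB\bz^{k+1}-\bB\bz^k\|&\le\gamma_1\|\bB\bz^k-\bB\bz^{k-1}\|&&\textrm{for the \xzu{} iteration},\label{eq:rate1}\\
\|\bv^{k+1}-\bv^k\|&\le\gamma_2\|\bv^k-\bv^{k-1}\|&&\textrm{for the \zxu{} iteration}.\label{eq:rate2}
\end{align}
These hold for all $k\ge1$ if the initial value is compatible, and for all $k\ge2$ in any case. If $\mu(1-L\rho)>2L$, then both iterations converge to a stationary point.
\end{theorem}

\paragraph{General convergence}
For a semi-algebraic energy, no relation between $L$ and $\rho$ is needed.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{as:local} hold, and let $g$ be semi-algebraic. Then for both iterations the sequence $\{(\bx^k,\bz^k,\bu^k)\}$ has finite length and converges to a stationary point.
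\end{theorem}

Both theorems are proved in Appendix~\ref{app:theorems}.

\begin{remark}
\citet{Zhang2019} do not specify the range of $k$ in their estimates. For an arbitrary initial value, $k=1$ must be excluded. Take the scalar problem with $\bA=\bB=\bG=1$, $g=0$, $\tilde{\bx}=\bc=0$ and any $\mu>1$. The \xzu{} iteration from $\bz^0=\bu^0=1$ has $\bz^0=\bz^1\ne\bz^2$. The \zxu{} iteration from $\bx^0=1$, $\bu^0=-1/(1+\mu)$ has $\bv^0=\bv^1\ne\bv^2$.
\end{remark}

\section{Results}

\subsection{The six theorems of Zhang et al.}

Each theorem of \citet{Zhang2019} concerns problem~\eqref{eq:problem}. It asserts, for sufficiently large $\mu$, convergence to a stationary point together with the conclusion listed below.

\begin{center}
\small
\begin{tabular}{cclll}
\toprule
Theorem & Order & Smoothness & Main hypothesis & Further conclusion\\
\midrule
3.1 & \xzu{} & global & $2L\rho<1$ & \eqref{eq:rate1} with $\gamma_1<1$\\
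3.2 & \zxu{} & global & $L\rho<1$ & \eqref{eq:rate2} with $\gamma_2<1$\\
3.3 & \xzu{} & local, $L=L_c$ & $2L\rho<1$ & \eqref{eq:rate1} with $\gamma_1<1$\\
3.4 & \zxu{} & local, $L=L_d$ & $L\rho<1$ & \eqref{eq:rate2} with $\gamma_2<1$\\
3.5 & \xzu{} & local, $L=L_c$ & $g$ semi-algebraic & $\sum_k\|\Delta\bz^k\|<\infty$\\
3.6 & \zxu{} & local, $L=L_d$ & $g$ semi-algebraic & $\sum_k\|\bA\Delta\bx^k\|<\infty$\\
\bottomrule
\end{tabular}
\end{center}

The two global statements follow at once from Theorem~\ref{thm:linear}. The four local statements assume parts (1) and (2) of Assumption~\ref{as:local}, so we only need to check part (3) with their constants.

For the \xzu{} iteration they assume $c_1\le1$. They also assume that the convex hull of $\{\hg\le T^0+c_1\}=\cS$ lies in $\dom\hg$, and take a Lipschitz constant $L_c$ of $\nabla\hg$ on that hull. Thus $L_c$ is a smoothness constant on $\cS$.

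For the \zxu{} iteration they assume $c_2+c_3\le1$ and define $L_d$ in the same way from the set $\{\hg\le T^0+c_2+c_3\}$. Here, for a certain $\eta>0$ depending on $\bK$,
\begin{align*}
c_2&=\sup_{f(\bx)+g(\bz)\le T^0+1}\ \frac{2}{\eta^2\mu}\|\bA\bx-\bA\tilde{\bx}\|^2+\Bigl(\frac{2\rho^2}{\mu\eta^2}+\frac1\mu\Bigr)\|\nabla\hg(\bB\bz)\|^2,\\
c_3&=\Bigl(\frac{8\rho^2}{\mu\eta^2}+\frac4\mu\Bigr)\|\nabla\hg(\bB\bz^0)\|^2 .
\end{align*}
Clearly $c_3\ge b$, and choosing $\bx=\tilde{\bx}$ shows that $c_2\ge c_1$. Hence $b+c_1\le1$, and $L_d$ is a smoothness constant on $\cS$.

These level sets shrink as $\mu$ grows, so a valid $L_c$ or $L_d$ remains valid, and $\mu>2L$ holds eventually. Theorems~\ref{thm:linear} and~\ref{thm:general} now give the last four rows with the original contraction factors. The invertibility of $\bI-\mu\bK$, assumed in their Theorems 3.2 and 3.4, is not needed.

\subsection{Barrier energies}

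By Remark~\ref{rem:large}, Theorem~\ref{thm:general} does not need the convex hull of a level set to lie in the domain. As an example, let $\bB=\bI$ and consider the symmetric Dirichlet energy of a $3\times3$ matrix,
\[
g(\bF)=\|\bF\|_F^2+\|\bF^{-1}\|_F^2\ \textrm{ if }\det\bF>0,\qquad g(\bF)=+\infty\ \textrm{ otherwise}.
\]
It is semi-algebraic and satisfies Assumption~\ref{as:local}(1). Hence both iterations converge for large $\mu$ from initial values as in Assumption~\ref{as:local}(2). On the other hand, $g$ is invariant under rotations, and the four diagonal rotation matrices sum to zero. The convex hull of every non-empty level set therefore contains $\mathbf{0}\notin\dom g$, and the original theorems do not apply.

\section{Conclusion and Future Work}

We have derived the convergence theorems of \citet{Zhang2019} from the recursion~\eqref{eq:recursion} and the identity~\eqref{eq:gradient}. One induction replaces their two. The lower spectral bound for $\bK$ on the range of $\bA$, the second-difference estimates for the dual variable, and the two imported convergence theorems are no longer needed. Compared with the general envelope theory, the proof uses no image functions, no subdifferentials and no non-smooth version of the \L{}ojasiewicz inequality.

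Like the original theorems, ours concern ADMM without acceleration and with exactly solved subproblems. The common recursion also depends on $f$ being quadratic. It would be interesting to know whether accepting an Anderson step only when it decreases $E$ sufficiently leads to an equally short proof for the accelerated solver under local smoothness.

\appendix

\section{Proof for Proposition~\ref{prop:recursion}}\label{app:recursion}

An $\bx$-step minimizes $f(\bx)/\mu+\frac12\|\bA\bx-\br\|^2$ for some $\br$. Its optimality condition is the first equation below. This condition gives $\bA\bx=\mu\bK(\br-\bA\bx)$, and hence the second equation:
\begin{equation}\label{eq:xstep}
\bG\bx=\mu\bA^T(\br-\bA\bx),\qquad \br-\bA\bx=\bQ\br .
\end{equation}
In a $\bz$-step, $\by^{k+1}$ minimizes $h+\frac12\|\cdot-\,\ba\|^2$, where $\ba=\bA\bx^{k+1}+\bu^k$ for the \xzu{} iteration and $\ba=\bA\bx^k+\bu^k$ for the \zxu{} iteration. Its optimality condition is
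\begin{equation}\label{eq:zstep}
\ba=\by^{k+1}+\nabla h(\by^{k+1})=\bs^{k+1},
\end{equation}
which proves the first claim in (a).

\paragraph{\xzu{} iteration}
The dual update reads $\bu^{k+1}=\ba-\by^{k+1}=\bw^{k+1}$, which is compatibility. With a compatible initial value we thus have $\bu^k=\bw^k$ for all $k\ge0$. The step that produces $\bx^{k+1}$ has $\br=\by^k-\bw^k$, so
\[
\bs^{k+1}=\bA\bx^{k+1}+\bw^k=\br-\bQ\br+\bw^k=\by^k-\bQ(\by^k-\bw^k).
\]

\paragraph{\zxu{} iteration}
For $k\ge1$, the step that produces $\bx^k$ has $\br=\by^k-\bu^{k-1}$, and the dual update reads $\bu^k=\bA\bx^k-\br$. So~\eqref{eq:xstep} becomes
\begin{equation}\label{eq:zxu}
\bG\bx^k=-\mu\bA^T\bu^k,\qquad \bu^k=\bQ(\bu^{k-1}-\by^k).
\end{equation}
The first equation is compatibility. With a compatible initial value, it gives $\bs^{k+1}=\bA\bx^k+\bu^k=(\bI-\mu\bK)\bu^k$ for all $k\ge0$. Multiply the second equation by $\bI-\mu\bK$, which commutes with $\bQ$. Since $(\bI-\mu\bK)\bQ=\bQ-\bP$, we get
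\[
\bs^{k+1}=\bQ\bs^k-(\bQ-\bP)\by^k=\bP\by^k+\bQ\bw^k .
\]
This completes (a).

\paragraph{Part (b)}
By hypothesis, $\{\by^k\}$, $\{\bz^k\}$ and $\{\bw^k\}$ have finite length. For the \xzu{} iteration, so do $\bu^k=\bw^k$ and $\bx^{k+1}=\mu\bG^{-1}\bA^T\bQ(\by^k-\bw^k)$. For the \zxu{} iteration we have $\bQ\bs^k=(2\bQ-\bI)\bu^{k-1}$, so~\eqref{eq:zxu} gives $2\bu^k=\bu^{k-1}+\bQ(\bw^k-\by^k)$. Therefore
\[
2\|\Delta\bu^k\|\le\|\Delta\bu^{k-1}\|+\|\Delta\by^k\|+\|\Delta\bw^k\| .
\]
Summing gives $\sum_{k=1}^N\|\Delta\bu^k\|\le\|\Delta\bu^0\|+\sum_{k\ge1}(\|\Delta\by^k\|+\|\Delta\bw^k\|)$ for every $N$. Hence $\{\bu^k\}$ has finite length, and by~\eqref{eq:zxu} so does $\{\bx^k\}$.

In both cases the iterates converge to some $(\bx^*,\bz^*,\bu^*)$ with $\by^*=\bB\bz^*\in\dom\hg$. In the limit, the dual update gives $\bA\bx^*=\by^*$. Then~\eqref{eq:xstep} gives $\bG\bx^*=-\mu\bA^T\bu^*$, and~\eqref{eq:zstep} gives $\nabla h(\by^*)=\bu^*$. These are the conditions~\eqref{eq:stationary}. \qed

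\section{Proof for Proposition~\ref{prop:descent}}\label{app:descent}

We show by induction on $k\ge k_0$ that
\begin{equation}\label{eq:induction}
\by^k\in\cS,\qquad \mu E_k\le T^0+b,
\end{equation}
and obtain the descent inequality along the way.

\paragraph{Induction step}
Assume~\eqref{eq:induction}. Compare the minimizer $\by^{k+1}$ in Proposition~\ref{prop:recursion}(a) with $\by^k$. By~\eqref{eq:recursion} and $\bQ^2\preceq\bQ$,
\[
h(\by^{k+1})\le h(\by^k)+\tfrac12\|\bQ(\by^k-\bw^k)\|^2\le E_k+\tfrac12\|\bw^k\|^2\le(T^0+b+c_1)/\mu .
\]
The last inequality uses $\by^k\in\cS\subset\{\hg\le T^0+1\}$ and the definition of $c_1$. Thus $\by^{k+1}\in\cS$, and~\eqref{eq:smooth} applies to $\by^k$ and $\by^{k+1}$.

We drop the index $k$ from the increments. Since $E-h$ is quadratic, \eqref{eq:gradient} gives the exact expansion
\begin{align*}
E_{k+1}-E_k={}&\|\Delta\bw\|^2-\|\Delta\by\|^2
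+\bigl[h(\by^{k+1})-h(\by^k)-\langle\bw^k,\Delta\by\rangle\bigr]\\
&+\bigl[\tfrac12\langle\Delta\by-\Delta\bw,\bQ(\Delta\by-\Delta\bw)\rangle-\tfrac12\|\Delta\bw\|^2\bigr].
\end{align*}
By~\eqref{eq:smooth}, the first bracket is at most $\frac{\varepsilon}{2}\|\Delta\by\|^2+\langle\Delta\bw,\Delta\by\rangle$. By $\bQ\preceq\bI$, the second is at most $\frac12\|\Delta\by\|^2-\langle\Delta\bw,\Delta\by\rangle$. The inner products cancel, and $\|\Delta\bw\|\le\varepsilon\|\Delta\by\|$, so
\[
E_{k+1}-E_k\le\bigl(\varepsilon^2+\tfrac{\varepsilon}{2}-\tfrac12\bigr)\|\Delta\by\|^2=-\sigma\|\Delta\by\|^2 .
\]
In particular, \eqref{eq:induction} holds for $k+1$.

\paragraph{Start of the \xzu{} iteration}
We have $\by^0\in\cS$ because $f\ge0$. By~\eqref{eq:xstep}, the minimum value of $f(\bx)/\mu+\frac12\|\bA\bx-\br\|^2$ is $\frac12\langle\br,\bQ\br\rangle$. Take $\br=\by^0-\bw^0$ and compare with $\bx=\bx^0$, for which $\bA\bx^0-\br=\bw^0$. This gives $E_0\le h(\by^0)+f(\bx^0)/\mu=T^0/\mu$.

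\paragraph{Start of the \zxu{} iteration}
Here $\by^0=\bs^1=\mathbf{0}$ and $T^0=\mu h(\mathbf{0})$. Thus $\bw^1=-\by^1$, and minimality gives $h(\by^1)+\frac12\|\by^1\|^2\le h(\mathbf{0})$. So $\mathbf{0}$ and $\by^1$ lie in $\cS$, and~\eqref{eq:smooth} yields $\|\by^1\|=\|\nabla h(\by^1)\|\le\|\nabla h(\mathbf{0})\|+\frac12\|\by^1\|$. Using $\bQ\preceq\bI$, we conclude that
\[
E_1\le h(\by^1)+\tfrac32\|\by^1\|^2\le h(\mathbf{0})+\|\by^1\|^2\le h(\mathbf{0})+4\|\nabla h(\mathbf{0})\|^2=(T^0+b)/\mu .
\]
Hence~\eqref{eq:induction} holds at $k=k_0$ for both iterations. \qed

\section{Proofs for Convergence Theorems}\label{app:theorems}

\subsection{Proof for Theorem~\ref{thm:linear}}

If the initial value is not compatible, we are under Assumption~\ref{as:global} and restart from the first iterate, which shifts the index by one. So let the initial value be compatible, and let $k\ge k_0$. We have $\|\Delta\bw^k\|\le\varepsilon\|\Delta\by^k\|$, by Assumption~\ref{as:global} or by Proposition~\ref{prop:descent}. Hence $(1-\varepsilon)\|\Delta\by^k\|\le\|\Delta\bs^k\|$. By~\eqref{eq:recursion},
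\[
\Delta\bs^{k+1}=\bP\Delta\by^k+\bQ\Delta\bw^k=\bP\Delta\bs^k+(\bQ-\bP)\Delta\bw^k .
\]
Since $\|\bQ\|\le1$ and $\|\bQ-\bP\|\le1$, the two expressions give
\[
\|\Delta\by^{k+1}\|\le\frac{\|\bP\|+\varepsilon}{1-\varepsilon}\,\|\Delta\by^k\|,\qquad
\|\Delta\bs^{k+1}\|\le\Bigl(\|\bP\|+\frac{\varepsilon}{1-\varepsilon}\Bigr)\|\Delta\bs^k\| .
\]
The factors are $\gamma_1$ and $\gamma_2$. This proves~\eqref{eq:rate1}. It also proves~\eqref{eq:rate2}, because $\bv^k=\bs^{k+1}$ for the \zxu{} iteration. If $\gamma_2<1$, then for either iteration $\{\bs^k\}$ has finite length, and so does $\{\by^k\}$. Proposition~\ref{prop:recursion}(b) finishes the proof. \qed

\subsection{Proof for Theorem~\ref{thm:general}}

We use the classical \L{}ojasiewicz inequality in the following form~\citep{Kurdyka1998}.

\begin{lemma}\label{lem:loj}
Let $F$ be a $C^1$ semi-algebraic function on an open subset of $\mathbb{R}^m$, and let $\mathcal{C}$ be a compact semi-algebraic subset of its domain. There are $\theta\in[0,1)$ and $M,\delta>0$ such that $F(\bq)^\theta\le M\|\nabla F(\bq)\|$ for all $\bq\in\mathcal{C}$ with $0<F(\bq)<\delta$.
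\end{lemma}

\begin{proof}[Proof for Theorem~\ref{thm:general}]
By Proposition~\ref{prop:descent}, the points $(\by^k,\bw^k)$ lie in the product $\mathcal{C}$ of $\cS$ and a closed ball containing $\nabla h(\cS)$. This set is compact and semi-algebraic. Hence $E_k$ decreases to a finite limit $E_*$. Put $e_k=E_k-E_*$. By Proposition~\ref{prop:recursion}(b), it suffices to show that $\{\by^k\}$ has finite length.

If some $e_k$ vanishes, the descent inequality shows that $\{\by^k\}$ is constant from there on. Otherwise, Lemma~\ref{lem:loj} for $F=E-E_*$ and the identity~\eqref{eq:gradient} give, for all large $k$,
\[
e_k^\theta\le\sqrt2\,M\|\Delta\bs^k\|\le3M\|\Delta\by^k\| .
\]
Together with $\sigma\|\Delta\by^k\|^2\le e_k-e_{k+1}$, this yields
\[
\|\Delta\by^k\|\le\frac{3M}{\sigma}\cdot\frac{e_k-e_{k+1}}{e_k^\theta}\le\frac{3M}{\sigma}\int_{e_{k+1}}^{e_k}t^{-\theta}\,dt .
\]
The right-hand side is summable because $\theta<1$.
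\end{proof}

For completeness we recall why the lemma holds. We use three standard facts~\citep{Bochnak1998,Dries1998}.
\begin{itemize}
\item \emph{Tarski--Seidenberg theorem.} A set defined from semi-algebraic sets by a first-order formula is semi-algebraic.
\item \emph{Semi-algebraic choice.} A semi-algebraic family of non-empty sets has a semi-algebraic selection.
\item \emph{Puiseux expansion.} A bounded semi-algebraic curve $(0,\delta)\to\mathbb{R}^m$ is, for small $t>0$, a convergent power series in $t^{1/N}$ for some integer $N\ge1$.
\end{itemize}

\begin{proof}[Proof for Lemma~\ref{lem:loj}]
The set $F(\mathcal{C})$ is a finite union of points and intervals. For small $\delta$ it therefore either misses $(0,\delta)$, and there is nothing to prove, or contains it. In the second case choose, semi-algebraically in $t\in(0,\delta)$, a point $\bq(t)$ that minimizes $\|\nabla F\|$ on the compact set $\mathcal{C}\cap\{F=t\}$. After shrinking $\delta$, the Puiseux expansion gives $\|\bq'(t)\|\le Mt^{-\theta}$ with $\theta=1-1/N$. Differentiating $F(\bq(t))=t$ gives $1\le Mt^{-\theta}\|\nabla F(\bq(t))\|$. The claim follows from the minimality of $\bq(t)$.
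\end{proof}

\end{document}
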